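# Maximum Entropy Is Minimax for Every Loss in Repeated Moment Reconstruction with Sublinear Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated reconstruction of a distribution from its moments. An unknown distribution and its estimate, both of full support on a finite space, go through the same adversarially chosen Markov kernels. From time to time, finitely many true moments are revealed and a rule corrects the estimate. We consider all rules that reduce the moment error by a fixed factor and use, besides the estimate and the moments, $o(N)$ bits of arbitrary side information on a space of $N$ points. If the moment functions are not almost everywhere constant, every such rule can be driven to any pair (distribution, estimate) whose Kullback–Leibler (KL) divergence is below the initial one. Maximum entropy is therefore minimax among these rules for all losses simultaneously. With $N$ bits this is false. As a consequence, a lower semicontinuous divergence satisfying data processing admits a moment-matching reconstruction that is never worse than the reference measure if and only if it is a nondecreasing function of KL. For exact corrections, we prove the analogous statements for quantum states.

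**Keywords:** Maximum entropy; moment matching; minimax optimality; data processing; relative entropy

## 1 Introduction

### 1.1 Repeated moment reconstruction

A few moments do not determine a distribution, so a reconstruction must also rely on a reference measure. This measure is often the outcome of an earlier reconstruction. A contingency table is adjusted to one known margin after another (Deming and Stephan, 1940). A forecast is pushed through known dynamics, corrected with newly measured averages, and pushed again. The concern in such schemes is that errors build up. The same concern led Bringas Miranda et al. (2026) to remove the intermediate projections from distributional reinforcement learning.

### 1.2 Maximum-entropy reconstruction

The standard correction is the distribution with the observed moments that is closest in KL divergence to the reference measure (Jaynes, 1957). By the Pythagorean identity of Csiszár (1975), it never increases the KL error. Markov kernels do not increase this error either, so it stays below its initial value.

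Maximum entropy has two classical kinds of justification. Axiomatic ones impose consistency or invariance on the rule (Shore and Johnson, 1980; Csiszár, 1991; Trésor et al., 2026). Decision-theoretic ones show that it is minimax for the logarithmic loss (Topsøe, 1979). In the second approach the conclusion depends on the loss: Grünwald and Dawid (2004) associate with each loss its own entropy and its own minimax rule.

### 1.3 Other divergences and other rules

Bec, Le Corre and Garivier (2026) asked whether better choices than KL exist. They call an $f$-divergence *entropy-adapted* if its minimum-divergence reconstruction is also the best approximation of the unknown distribution in the associated family. They prove that, among $C^2$ $f$-divergences, only the multiples of KL have this property.

In their setting one generator fixes both the loss and the rule. This leaves room for losses of another form, and for rules designed for a given loss that minimize no entropy at all. We show that neither helps in the worst case when reconstruction is repeated with little side information.

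Relative entropy has also been characterized through chain rules or additivity, combined with regularity assumptions (Baez and Fritz, 2014; Matsumoto, 2010; Wilming et al., 2017; see also Longo, 2026). Gour (2026) obtains the functions of quantum relative entropy from a catalytic monotonicity principle and a classical continuity assumption. Closest in form to our theorem are the results of Müller (2018), Rethinasamy and Wilde (2020), and Shiraishi and Sagawa (2021), where relative entropy governs conversions assisted by a correlated catalyst. There every operation cooperates with the conversion. Here the corrections are chosen by an opponent trying to prevent it.

### 1.4 Contributions and Organisation of the Paper

All results concern finite spaces of unbounded size and distributions of full support. The classical results assume a non-degeneracy condition on the moment functions, which holds unless they are almost everywhere constant.

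- Our main result (Theorem 5) covers every rule that contracts the moment error by a fixed factor and uses sublinear side information. An adversary choosing the kernels can drive it to any pair of smaller KL divergence. Hence maximum entropy is minimax in this class for every loss. Linear side information invalidates the result (Proposition 8).
- We determine the divergences satisfying data processing for which some such rule keeps the error within a factor $C$ of its initial value (Theorem 6). The case $C=1$ extends the theorem of Bec et al. to arbitrary reconstructions and to divergences with no integral form or smoothness.
- For exact corrections, we extend Theorems 5 and 6 to finite-dimensional quantum states (Theorem 9).

Section 2 states the main theorem and Section 3 develops its consequences. Section 4 contains the proof, Section 5 gives an explicit example of exponential error growth, and Appendix A treats quantum states.

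## 2 Formal setting and notation

Let $\mathcal T=(T^0,\dots,T^k)$ be measurable functions on $\mathbb R$, with $T^0\equiv1$, and write $T=(T^1,\dots,T^k)$.

A *space* is a non-empty finite subset $\mathcal X\subset\mathbb R$. Other finite sets, such as products, are identified with spaces through arbitrary bijections. We write $\mathcal M(\mathcal X)$ for the probability measures of full support on $\mathcal X$, and
$$M^{\mathcal T}_\mu=\{\nu\in\mathcal M(\mathcal X):\nu(T)=\mu(T)\}.$$

A *pair* $p=(\mu,\lambda)\in\mathcal M(\mathcal X)^2$ consists of a *truth* $\mu$ and an *estimate* $\lambda$. We set
$$\mathrm{KL}(p)=\sum_x\mu(x)\ln\frac{\mu(x)}{\lambda(x)},\qquad \mathrm{TV}(p)=\tfrac12\|\mu-\lambda\|,$$
where $\|\cdot\|$ is the $\ell^1$ norm. A *kernel* is a stochastic matrix $K$ between two spaces with no zero column. It acts on pairs by $pK=(\mu K,\lambda K)$.

**Definition 1.** The family $\mathcal T$ is *non-degenerate* if there are distinct $V_0,V_1\in\mathbb R^k$ such that every neighbourhood of either point contains $T(x)$ for infinitely many $x$.

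This holds whenever $T$ is not Lebesgue-almost everywhere constant: take two points of its essential range. In particular it holds for polynomial moments.

### 2.1 Maximum entropy and Jeffrey's update

**Lemma 2** (Csiszár, 1975). *For every pair $(\mu,\lambda)$, the function $\mathrm{KL}(\cdot,\lambda)$ has a unique minimizer $\nu^\star$ on $M^{\mathcal T}_\mu$, and*
$$\mathrm{KL}(\mu,\lambda)=\mathrm{KL}(\mu,\nu^\star)+\mathrm{KL}(\nu^\star,\lambda).\tag{1}$$

The *maximum-entropy rule* replaces $\lambda$ by $\nu^\star$. When the only moment is the probability of an event $A\ne\emptyset,\mathcal X$, it reduces to Jeffrey's update (Jeffrey, 1965; Diaconis and Zabell, 1982):
$$J_A(\mu,\lambda)=\bigl(\mu,\ \mu(A)\,\lambda(\cdot\mid A)+\mu(A^c)\,\lambda(\cdot\mid A^c)\bigr).$$
The map $J_A$ is continuous on pairs.

### 2.2 Rules and trajectories

**Definition 3.** A *rule* receives a space $\mathcal X$, an estimate $\lambda\in\mathcal M(\mathcal X)$, a moment vector $t=\mu(T)$ with $\mu\in\mathcal M(\mathcal X)$, and an *advice* string $a$ of $\beta(|\mathcal X|)$ bits. It returns $\nu=U(\lambda,t,a)\in\mathcal M(\mathcal X)$. The rule is *admissible* if:

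- **(R1)** there is $\gamma\in[0,1)$ such that $|\nu(T)-t|\le\gamma\,|\lambda(T)-t|$ for all inputs, in Euclidean norm;
- **(R2)** $\beta(N)=o(N)$ as $N\to\infty$.

No continuity, symmetry or variational structure is assumed. Every map sending $(\lambda,t)$ to a distribution with moments $t$ is admissible, with $\gamma=0$ and $\beta=0$. Condition (R1) also allows damped corrections. The advice may depend on anything, including the past and the truth. It can thus model memory, random bits or hints from an oracle.

**Definition 4.** A *trajectory* is a finite sequence of pairs produced by two kinds of moves, in an order chosen by the *environment*:

- a *transition* $p\mapsto pK$, for a kernel $K$ chosen by the environment;
- an *update* $(\mu,\lambda)\mapsto(\mu,U(\lambda,\mu(T),a))$.

The environment knows $U$ and observes the current pair, but does not control the advice. It can *force* a pair, or a set of pairs, if it has a strategy that reaches it in a bounded number of moves whatever the advice.

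### 2.3 Beyond Kullback–Leibler

For a pair $p$, let
$$\mathcal B(p)=\{q:\mathrm{KL}(q)<\mathrm{KL}(p)\}\ \cup\ \{pK:K\text{ a kernel}\},$$
where $q$ ranges over the pairs on all spaces. A *loss* is any function $D$ from pairs to $[0,\infty]$.

**Theorem 5.** *Let $\mathcal T$ be non-degenerate and let $p$ be a pair.*

1. *Under the maximum-entropy rule, every trajectory from $p$ stays in $\mathcal B(p)$.*
2. *Against any admissible rule, the environment can force every $q\in\mathcal B(p)$ from $p$. The number of updates is bounded in terms of $p$, $q$ and $\gamma$ only.*

*Consequently, for every loss $D$,*
$$\min_{\substack{\text{admissible rules,}\\ \text{choices of advice}}}\ \ \sup_{q\text{ on a trajectory from }p}D(q)\;=\;\sup_{q\in\mathcal B(p)}D(q),$$
*and the maximum-entropy rule attains the minimum.*

The supremum is over trajectories of all lengths. No optimality is claimed for a prescribed number of updates.

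## 3 Connections and implications of this result

### 3.1 Entropy-adapted divergences

A loss is *monotone* if it satisfies the data-processing inequality $D(pK)\le D(p)$.

**Theorem 6.** *Let $\mathcal T$ be non-degenerate, $D$ a monotone loss and $C\ge1$. The following are equivalent.*

- *(a) Some admissible rule, with suitable advice, ensures $D(q)\le C\,D(p)$ whenever a trajectory leads from $p$ to $q$.*
- *(b) The maximum-entropy rule ensures this.*
- *(c) $\mathrm{KL}(q)<\mathrm{KL}(p)$ implies $D(q)\le C\,D(p)$.*

*For $C=1$, they are also equivalent to the following property of a single reconstruction.*

- *(d) For every space, reference measure $\lambda$ and moment set $M=M^{\mathcal T}_{\mu_0}$, some $\nu\in M$ satisfies $D(\mu,\nu)\le D(\mu,\lambda)$ for all $\mu\in M$.*

*If $D$ is lower semicontinuous on each space, (c) holds if and only if $\phi(\mathrm{KL})/C\le D\le\phi(\mathrm{KL})$ for some nondecreasing $\phi$.*

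*Proof.* Clearly (b) implies (a), and Theorem 5 shows that (a) implies (c). Property (c) and monotonicity give $D\le C\,D(p)$ on $\mathcal B(p)$, hence (b).

For $C=1$, (b) implies (d). Conversely, the measures in (d) define an admissible rule under which no move increases $D$.

Suppose now that $D$ is lower semicontinuous and satisfies (c), and let $\mathrm{KL}(q)\le\mathrm{KL}(p)$. If $\mathrm{KL}(q)=0$, then $q$ is the image of $p$ by a constant kernel. Otherwise, mixing both components of $q$ with the uniform measure gives pairs tending to $q$ whose divergence is strictly smaller, by joint convexity. In both cases $D(q)\le C\,D(p)$. So $\phi(x)=\sup\{D(q):\mathrm{KL}(q)\le x\}$ works. The converse is immediate. ∎

**Corollary 7.** *Let $\mathcal T$ be non-degenerate and let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. The divergence $D_f(\mu,\lambda)=\sum_x\lambda(x)f(\mu(x)/\lambda(x))$ satisfies (d) if and only if it is a multiple of KL.*

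*Proof.* The loss $D_f$ is monotone and continuous, so (d) gives $D_f=\phi(\mathrm{KL})$. Multiply both components of a pair by $w\in(0,1)$ and add a common atom of mass $1-w$. Both divergences are multiplied by $w$. Thus $\phi(wx)=w\phi(x)$, and $\phi$ is linear. The converse follows from (1). ∎

Property (d) compares the reconstruction with the reference measure only, whereas an entropy-adapted divergence must compare it with a whole family. Remark 14 explains how to recover the theorem of Bec et al. for non-degenerate $\mathcal T$.

For the usual alternatives to KL, no finite $C$ exists. Consider Bernoulli pairs as $\epsilon\to0$.

- With parameters $(\epsilon,e^{-1/\epsilon})$, KL tends to $1$. Total variation, Hellinger distance, reverse KL and the Rényi divergences of order in $(0,1)$ tend to $0$.
- With parameters $(\epsilon^2,e^{-1/\epsilon})$, KL tends to $0$. The $\chi^2$ divergence and the Rényi divergences of order above $1$ tend to infinity.

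Each of these losses therefore violates (c) for every $C$.

### 3.2 The role of side information

Condition (R2) cannot be relaxed to $\beta(N)=O(N)$.

**Proposition 8.** *There is a rule with $\gamma=0$ and $\beta(N)=N$ against which the second assertion of Theorem 5 fails.*

*Proof.* Fix $\delta\in(0,1/4)$. The advice encodes a set $E\subset\mathcal X$. The rule forms $\lambda^E\propto e^{4\delta\mathbf 1_E}\lambda$ and applies maximum entropy with reference $\lambda^E$. Take $E=\{\mu>\lambda\}$ if $\mathrm{TV}(\mu,\lambda)\ge\delta$, and $E=\emptyset$ otherwise.

In the first case, Hoeffding's lemma gives
$$\mathrm{KL}(\mu,\lambda^E)\le\mathrm{KL}(\mu,\lambda)-4\delta\bigl(\mu(E)-\lambda(E)\bigr)+2\delta^2\le\mathrm{KL}(\mu,\lambda)-2\delta^2.$$
In the second case, suppose the output $\nu$ has $\mathrm{TV}(\mu,\nu)\ge2\delta$. Then $\mathrm{TV}(\nu,\lambda)>\delta$, so (1) and Pinsker's inequality give the same decrease.

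No move increases KL, and transitions do not increase TV. Hence every trajectory from $\mathrm{TV}<2\delta$ to $\mathrm{TV}\ge2\delta$ loses at least $2\delta^2$ of KL. Pairs with $\mathrm{TV}<2\delta$ take every KL value, so we can choose $p,q$ with
$$\mathrm{TV}(p)<2\delta\le\mathrm{TV}(q),\qquad 0<\mathrm{KL}(p)-\mathrm{KL}(q)<2\delta^2.$$
Then $q\in\mathcal B(p)$ cannot be forced. ∎

Unlimited memory also changes the answer. An algorithm that stores all kernels and constraints can pull the constraints back to the initial space. It can then choose a feasible measure almost nearest in TV to the initial estimate, and push it forward. By the triangle inequality, its TV error never exceeds $2+\epsilon$ times the initial one. Against an admissible rule, Theorem 5 drives this error from below $\epsilon$ to above $1-\epsilon$, for a suitable initial pair.

### 3.3 Quantum states

Let a pair now consist of two positive definite density matrices $(\rho,\sigma)$ on a finite-dimensional Hilbert space. Transitions are completely positive trace-preserving maps that preserve positive definiteness.

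At an update, the environment chooses an orthogonal projection $P\ne0,I$ commuting with $\sigma$, and reveals $t=\operatorname{tr}\rho P$. An admissible rule returns a positive definite state $\tau=U(\sigma,P,t,a)$ with $\operatorname{tr}\tau P=t$, using $o(N)$ bits of advice in dimension $N$. The maximum-entropy rule returns
$$\sigma^\star=t\,\frac{P\sigma}{\operatorname{tr}P\sigma}+(1-t)\,\frac{(I-P)\sigma}{\operatorname{tr}(I-P)\sigma}.\tag{2}$$

**Theorem 9.** *In this setting, Theorems 5 and 6 hold with KL replaced by the Umegaki relative entropy $S(\rho,\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$. In (d), the moment sets are $\{\rho:\operatorname{tr}\rho P=t\}$, with $0<t<1$ and $P$ commuting with the reference state.*

The truth need not commute with $\sigma$ or $P$. Data processing and (d) thus select the Umegaki entropy among the lower semicontinuous quantum extensions of KL, without any additivity assumption.

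## 4 Proof of Theorem 5

The first assertion follows from data processing and (1). No move increases KL, and an update that changes the estimate decreases it strictly. A trajectory along which KL is constant is therefore a composition of kernels.

For the second assertion, the strategy is as follows. The environment encodes the pair in a large space, using a random code that has no effect on the estimate and moments seen by the rule. After decoding, every admissible rule acts like a possibly damped Jeffrey update (Lemma 10). Approximate control is then made exact (Lemma 11). Finally, many small updates move the estimate with an arbitrarily small loss of KL (Lemmas 12 and 13).

The encoding combines a finite form of the purification argument of Dvoretzky et al. (1951) with a union bound of the kind used for arbitrarily varying channels (Ahlswede, 1978). The last part borrows the quasi-static protocols and work reservoirs of thermodynamics (see Skrzypczyk et al., 2014).

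### 4.1 Reduction of an arbitrary rule to Jeffrey's update

**Lemma 10.** *Let $\mathcal T$ be non-degenerate, $(\mu,\lambda)$ a pair on $\mathcal Y$, and $\mathcal Y=A_0\sqcup A_1$ a partition into non-empty sets. For any admissible rule and $\epsilon>0$, the environment can reach with one update, whatever the advice, a pair $(\mu',\lambda')$ on $\mathcal Y$ satisfying*
$$\|\mu'-\mu\|\le\epsilon,\qquad \mu'(A_1)=\mu(A_1),\qquad \|\lambda'(\cdot\mid A_i)-\lambda(\cdot\mid A_i)\|\le\epsilon\quad(i=0,1),$$
$$|\lambda'(A_1)-\mu(A_1)|\le\gamma\,|\lambda(A_1)-\mu(A_1)|+\epsilon.$$

*Proof.* Write $\lambda_i=\lambda(\cdot\mid A_i)$ and $\delta=\epsilon/(4|\mathcal Y|)$. Choose an integer $n$, then an integer $B$, then $\eta>0$, such that
$$n\ge\frac{(k+1)|\mathcal Y|}{\delta\min_y\lambda(y)},\qquad 2|\mathcal Y|\,2^{\beta(2nB)}e^{-2\delta^3B}<1,\qquad 4\eta\le\epsilon\,|V_1-V_0|.\tag{3}$$
The choice of $B$ is possible by (R2).

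**Step 1 (The input of the rule).** By non-degeneracy, there are disjoint *blocks* $C_{i,j}\subset\mathbb R$ of $n$ points each, for $i\in\{0,1\}$ and $1\le j\le B$, with $|T-V_i|\le\eta$ on $C_{i,j}$. Let $C_i=\bigcup_jC_{i,j}$, let $u_i$ be the uniform measure on $C_i$, and put
$$\mathcal X=C_0\cup C_1,\qquad \tilde\lambda=\sum_i\lambda(A_i)\,u_i,\qquad t=\sum_i\mu(A_i)\,u_i(T).$$
On this input, the rule has at most $2^{\beta(2nB)}$ possible outputs $\nu^a=U(\tilde\lambda,t,a)$. They are fixed before the code is drawn.

**Step 2 (A random code with exact moments).** For a block $C=C_{i,j}$, consider the polytope of stochastic matrices $\kappa$ from $C$ to $A_i$ such that
$$\sum_{x\in C}T^l(x)\,\kappa(x,y)=\lambda_i(y)\sum_{x\in C}T^l(x)\qquad(0\le l\le k,\ y\in A_i).\tag{4}$$
It is defined by nonnegativity and at most $n+(k+1)|\mathcal Y|$ equations, so a vertex has at most that many non-zero entries. Each row has at least one. Hence at most $(k+1)|\mathcal Y|$ rows of a vertex are not Dirac masses.

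The matrix whose rows all equal $\lambda_i$ lies in the polytope, so it is the mean of a random vertex. Draw such a vertex independently for each block, and assemble the results into a kernel $\kappa$ from $\mathcal X$ to $\mathcal Y$. Define the encoder
$$K(y,x)=\frac{u_i(x)\,\kappa(x,y)}{\lambda_i(y)}\qquad(y\in A_i).$$
By (4), the row $K(y,\cdot)$ is a probability measure with the same moments as $u_i$, and it gives mass $1/B$ to each block of $C_i$. Thus, for every outcome of the draw,
$$\lambda K=\tilde\lambda,\qquad(\mu K)(T)=t.\tag{5}$$
Exactness matters here, since a discontinuous rule could read the code from a small fluctuation of the moments.

**Step 3 (One code for all advice strings).** Let $\pi_i^a=\nu^a(\cdot\mid C_i)$. Call a block $C_{i,j}$ *heavy* for $a$ if $\pi^a_i(C_{i,j})>1/(\delta B)$, and *light* otherwise. Each $C_i$ contains fewer than $\delta B$ heavy blocks, and they do not depend on the draw. Define the decoder $\kappa^a$ from $\kappa$ by replacing the rows in the heavy blocks of $C_i$ with $\lambda_i$.

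For $y\in A_i$, the number $(\pi_i^a\kappa^a)(y)$ has mean $\lambda_i(y)$ and is a sum of independent contributions, one per block. Heavy blocks contribute constants. A light block contributes a variable in $[0,c_j]$, where $c_j=\pi^a_i(C_{i,j})$, and $\sum_{\text{light}}c_j^2\le1/(\delta B)$. Hoeffding's inequality (Hoeffding, 1963) gives
$$\mathbb P\bigl(|(\pi_i^a\kappa^a)(y)-\lambda_i(y)|>\delta\bigr)\le2e^{-2\delta^3B}.$$
By (3) and a union bound, we can fix an outcome such that
$$|(\pi_i^a\kappa^a)(y)-\lambda_i(y)|\le\delta\qquad\text{for all }a,\ i\text{ and }y\in A_i.\tag{6}$$

**Step 4 (Decoding).** The environment applies $K$ and calls an update. By (5), the output is one of the $\nu^a$. The environment observes it and applies $\kappa^a$, which gives
$$\mu'=\mu K\kappa^a,\qquad\lambda'=\nu^a\kappa^a.$$
Both kernels preserve the index $i$. Therefore $\mu'(A_1)=\mu(A_1)$, $\lambda'(A_1)=\nu^a(C_1)$ and $\lambda'(\cdot\mid A_i)=\pi_i^a\kappa^a$. The bound on the conditional laws follows from (6).

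Suppose $K(y,x)>0$, the block of $x$ is light, and the row of $x$ is a Dirac mass. Then $\kappa^a(x,y)=1$. The other points have $K(y,\cdot)$-mass at most
$$\delta+\frac{B(k+1)|\mathcal Y|}{nB\min\lambda}\le2\delta.$$
Hence $(K\kappa^a)(y,y)\ge1-2\delta$, and $\|\mu'-\mu\|\le4\delta\le\epsilon$.

Finally, every probability measure $\pi$ on $\mathcal X$ satisfies $|\pi(T)-V_0-\pi(C_1)(V_1-V_0)|\le\eta$. Applying this to both sides of (R1) gives
$$|\nu^a(C_1)-\mu(A_1)|\le\gamma\,|\lambda(A_1)-\mu(A_1)|+\frac{4\eta}{|V_1-V_0|},$$
and (3) concludes. ∎

Apply the lemma $r$ times with the same partition and tolerance $\epsilon/r$. The truth and the two conditional estimates move by at most $\epsilon$, while the error on the probability of $A_1$ falls to at most $\gamma^r+\epsilon$. So the environment can force any neighbourhood of $J_{A_1}(\mu,\lambda)$, with a number of updates depending only on that neighbourhood and on $\gamma$. When $\gamma=0$, one update suffices.

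### 4.2 From approximate to exact control

**Lemma 11.** *Let $q$ be a pair with distinct components and $L$ a kernel with positive entries. There are neighbourhoods $W$ of $q$ and $W'$ of $qL$ such that any pair in $W$ can be sent to any pair in $W'$ by a kernel.*

*Proof.* Distinct probability vectors are linearly independent. If $W$ is small, each $(\mu_1,\mu_2)\in W$ admits functions $g_1,g_2$ with $\mu_i(g_j)=\mathbf 1_{i=j}$, bounded uniformly over $W$. For a target $(\mu_1',\mu_2')\in W'$, set
$$L'(x,\cdot)=L(x,\cdot)+\sum_{i=1}^2g_i(x)\,(\mu_i'-\mu_iL).$$
The rows sum to one and $\mu_iL'=\mu_i'$. All entries are positive when $W$ and $W'$ are small. ∎

Let $L_\epsilon$ be the kernel that resamples uniformly with probability $\epsilon$ and otherwise does nothing. Write $q^\epsilon=qL_\epsilon$.

Fix $p$ and $\gamma$. Let $\mathcal S$ be the set of pairs $q$ with the following property: for each neighbourhood $W$ of $q$ there is an integer $m$ such that, against every admissible rule with constant $\gamma$, the environment can force $W$ from $p$ with at most $m$ updates. Then:

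- **(S1)** $\mathcal S$ contains $p$, is closed among pairs, and is stable under kernels.
- **(S2)** If $q\in\mathcal S$ has distinct components and $L$ has positive entries, every pair close enough to $qL$ can be forced exactly, with a uniform bound on the number of updates.
- **(S3)** $\mathcal S$ is stable under every $J_A$.

Property (S1) follows from the definition and the continuity of kernels, and (S2) from Lemma 11. For (S3), a pair with equal components is fixed by $J_A$. For any other $q\in\mathcal S$, the environment forces $q^\epsilon$ by (S2). Section 4.1 then gives $J_A(q^\epsilon)\in\mathcal S$, and we let $\epsilon\to0$.

### 4.3 Small updates and a reservoir

The next lemma uses Jeffrey's update on a randomized event, as in Jacobs (2021).

**Lemma 12.** *Let $(\mu,\lambda)\in\mathcal S$ be a pair on $\mathcal X$, and let $\lambda'=(1+h)\lambda\in\mathcal M(\mathcal X)$. If $\mu(h)\ge\|h\|_\infty^2$, then $(\mu,\lambda')\in\mathcal S$.*

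*Proof.* Assume $h\ne0$, and put $c=\sqrt{\mu(h)}$ and $g=h/c$. Then $|g|\le1$, $\lambda(g)=0$ and $\mu(g)=c$. Write $(1+g)/2=\sum_jw_j\mathbf 1_{E_j}$ as a convex combination of indicators with positive weights.

Adjoin an independent label $j$ of law $w$, and let $A=\{(x,j):x\in E_j\}$. This event has probability $1/2$ under the estimate and $(1+c)/2$ under the truth. So $J_A$ multiplies the estimate by $1+c$ on $A$ and by $1-c$ elsewhere. Forgetting the label restores the truth $\mu$ and leaves the estimate
$$\Bigl[(1+c)\frac{1+g}2+(1-c)\frac{1-g}2\Bigr]\lambda=(1+cg)\lambda=\lambda'.$$
We conclude by (S1) and (S3). ∎

For $z\ge0$, let $\omega_z$ be the Bernoulli law of parameter $\frac12\bigl(1+\sqrt{1-e^{-2z}}\bigr)$. Then $\mathrm{KL}(\omega_0,\omega_z)=z$, and $z\mapsto\omega_z$ is smooth for $z>0$. The pair $(\omega_0,\omega_z)$ will store divergence while the estimate moves.

**Lemma 13.** *Let $\mu,\lambda,\lambda'\in\mathcal M(\mathcal X)$ and $z,z'>0$ satisfy*
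$$\mathrm{KL}(\mu,\lambda')+z'<\mathrm{KL}(\mu,\lambda)+z.$$
*If $(\mu\otimes\omega_0,\lambda\otimes\omega_z)\in\mathcal S$, then $(\mu\otimes\omega_0,\lambda'\otimes\omega_{z'})\in\mathcal S$.*

*Proof.* Denote the two sides of the inequality by $e_1<e_0$. For $s\in[0,1]$, put
$$\lambda_s=(1-s)\lambda+s\lambda',\qquad z_s=(1-s)e_0+se_1-\mathrm{KL}(\mu,\lambda_s).$$
By convexity, $z_s\ge(1-s)z+sz'>0$. Thus $\Lambda_s=\lambda_s\otimes\omega_{z_s}$ is a smooth path of measures of full support, and $\mathrm{KL}(\mu\otimes\omega_0,\Lambda_s)=(1-s)e_0+se_1$.

Divide $[0,1]$ into $m$ equal steps and let $h=\Lambda_{s+1/m}/\Lambda_s-1$. Uniformly in $s$, we have $\|h\|_\infty=O(1/m)$, while
$$(\mu\otimes\omega_0)(h)\ge(\mu\otimes\omega_0)\bigl(\ln(1+h)\bigr)=\frac{e_0-e_1}{m}.$$
For large $m$, Lemma 12 applies at every step. ∎

*End of the proof of Theorem 5.* Images of $p$ by kernels need no update, and they include all pairs with equal components. So let $p=(\mu,\lambda)$ and $q=(\mu',\lambda')$ satisfy $0<\mathrm{KL}(q)<\mathrm{KL}(p)$.

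Choose $\epsilon>0$ such that $p^\epsilon=(\mu^\epsilon,\lambda^\epsilon)$ has $\mathrm{KL}(p^\epsilon)>\mathrm{KL}(q)$. The kernel $x\mapsto L_\epsilon(x,\cdot)\otimes\mu'\otimes\omega_0$ has positive entries. By (S2), for small $z>0$,
$$\bigl(\mu^\epsilon\otimes\mu'\otimes\omega_0,\ \ \lambda^\epsilon\otimes\mu'\otimes\omega_z\bigr)\in\mathcal S.\tag{7}$$
Lemma 13, with $z'=z$, lets us replace $\lambda^\epsilon\otimes\mu'$ by $\mu^\epsilon\otimes\lambda'$, since the corresponding divergence drops from $\mathrm{KL}(p^\epsilon)$ to $\mathrm{KL}(q)$. Keeping only the second factor gives $q\in\mathcal S$.

To reach $q$ exactly, write $q=\hat qL_\delta$. For small $\delta>0$, the pair $\hat q$ has full support and $0<\mathrm{KL}(\hat q)<\mathrm{KL}(p)$. We have just shown that such a pair lies in $\mathcal S$, so (S2) forces $q$. This proves the second assertion. The minimax formula follows from the two assertions. ∎

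**Remark 14.** Bec et al. (2026) impose their inequality only when the minimizer of $D_f(\cdot,\lambda)$ under the moment constraints has full support. This suffices for our proof.

Indeed, in Lemma 10 we may let $\eta\to0$ after fixing $n$ and $B$. The minimizer over the closed moment set has divergence at most that of $\sum_i\mu(A_i)u_i$, and its mass on $C_1$ tends to $\mu(A_1)$. For strictly convex $f$, Jensen's inequality shows that it converges to $\sum_i\mu(A_i)u_i$. It therefore has full support for small $\eta$, and the environment need only call the rule on such inputs. Since their family contains the reference measure, the argument for Corollary 7 recovers their theorem for non-degenerate $\mathcal T$. Their theorem also covers degenerate families, which ours does not.

## 5 An explicit example

The error can grow exponentially with the number of updates. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

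**Proposition 15.** *Let $\mathcal T$ be non-degenerate, $m\ge1$ and $c<F_{m+2}$. There is a pair $p$ with $\mathrm{TV}(p)>0$ from which, against any admissible rule with $\gamma=0$, the environment forces $\mathrm{TV}>c\,\mathrm{TV}(p)$ with $m$ updates.*

*Proof.* By Lemma 10 and continuity, it suffices to treat $m$ Jeffrey updates. On $\{-1,0,\dots,m+1\}$, take $\mu(j)\propto R^j$ and $\lambda=\mu+se$, where $e=\delta_0-\delta_{-1}$. For $j=1,\dots,m$, use the event
$$A_j=\{j\}\cup\{i:-1\le i<j,\ j-i\text{ odd}\}.$$
To first order in $s$, the update on $A$ maps $e$ to
$$e-e(A)\bigl(\mu(\cdot\mid A)-\mu(\cdot\mid A^c)\bigr).$$
As $R\to\infty$, step $j$ tends to the map $e\mapsto e-x_j(\delta_j-\delta_{m+1})$, where $x_j$ is the current value of $e(A_j)$.

In this limit $x_1=1$, $x_2=-2$ and $x_j=x_{j-2}-x_{j-1}$, so $|x_j|=F_{j+1}$. By the same recursion, after $m$ steps the set $\{i\le m:m-i\text{ even}\}$ carries an error of absolute value $F_{m+2}$. It remains to take $R$ large and then $s$ small. ∎

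For $m=4$, the limiting errors, in units of $s$, are as follows.

| Updates | $e(-1)$ | $e(0)$ | $e(1)$ | $e(2)$ | $e(3)$ | $e(4)$ | $e(5)$ | TV |
|---|---|---|---|---|---|---|---|---|
| 0 | −1 | 1 | 0 | 0 | 0 | 0 | 0 | 1 |
| 1 | −1 | 1 | −1 | 0 | 0 | 0 | 1 | 2 |
| 2 | −1 | 1 | −1 | 2 | 0 | 0 | −1 | 3 |
| 3 | −1 | 1 | −1 | 2 | −3 | 0 | 2 | 5 |
| 4 | −1 | 1 | −1 | 2 | −3 | 5 | −3 | 8 |

Conversely, a rule that selects an almost nearest point of the moment set multiplies the TV error by at most $2+\epsilon$ per update. For exact admissible rules, the best worst-case growth rate thus lies between the golden ratio and $2$.

## 6 Conclusion

We studied repeated reconstruction from non-degenerate moments, under adversarial Markov dynamics on finite spaces. Every pair that maximum entropy can produce can also be forced against any rule that contracts the moment error by a fixed factor and uses sublinear side information. One rule is therefore minimax for all losses. Among lower semicontinuous divergences satisfying data processing, errors can be kept from accumulating exactly for those comparable to a nondecreasing function of KL.

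The proof uses arbitrary kernels and large intermediate spaces. It gives no lower bound for a fixed space, or for prescribed dynamics such as a given Bellman operator. Moreover, for $C>1$, Theorem 6 concerns whole trajectories. The quasi-projection inequality for a single reconstruction, proposed by Bec et al. (2026), is a different question and is not addressed here.

## A Proof of Theorem 9

Here $\|\cdot\|$ is the trace norm. The relative entropy $S$ is monotone under channels (Lindblad, 1975) and jointly convex. Since $\ln\sigma^\star-\ln\sigma$ is a linear combination of $I$ and $P$, we have
$$S(\rho,\sigma)=S(\rho,\sigma^\star)+S(\sigma^\star,\sigma).$$
This proves the first assertion of Theorem 5. The deduction of Theorem 6 is unchanged, so only the second assertion remains.

### A.1 Reduction of an arbitrary rule

We show that one update forces any neighbourhood of $(\rho,\sigma^\star)$. The code must now preserve the off-diagonal entries of $\rho$.

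Write $P_1=P$, $P_0=I-P$ and $\sigma_i=P_i\sigma/\operatorname{tr}P_i\sigma$. Fix a common eigenbasis of $\sigma$ and $P$ in the Hilbert space $H$, and let $A_i$ index the basis vectors in the range of $P_i$.

On $H^{\otimes n}$, let $\hat P_i=P_i\otimes I$. Let $\Pi_{\theta,i}$ project onto the basis words with empirical distribution $\theta$ and first letter in $A_i$, omitting zero projections. Let $Q$ be the sum of the $\Pi_{\theta,i}$ for which $\theta$ is within $n^{-1/3}$ of the vector of eigenvalues of $\sigma$. Define the channel
$$G(X)=\operatorname{tr}_{2,\dots,n}(QXQ)+\sum_i\operatorname{tr}\bigl(X(I-Q)\hat P_i\bigr)\,\sigma_i.$$

Let $W$ be the direct sum of independent Haar unitaries on the ranges of the $\Pi_{\theta,i}$. It commutes with $\sigma^{\otimes n}$ and $\hat P_i$. Set
$$E_W(X)=W(X\otimes\sigma^{\otimes(n-1)})W^*,\qquad G_W(X)=G(W^*XW),\qquad\bar G=\mathbb E\,G_W.$$
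For some sequence $\epsilon_n\to0$, these channels have three properties.

1. For every $W$, we have $E_W(\sigma)=\sigma^{\otimes n}$ and $\operatorname{tr}E_W(\rho)\hat P_1=t$.
2. For every $W$, we have $\|G_WE_W(\rho)-\rho\|\le\epsilon_n$.
3. For every state $X$, we have $\|\bar G(X)-\sum_i\operatorname{tr}(X\hat P_i)\,\sigma_i\|\le\epsilon_n$.

The first follows from the commutation relations. For the second, put $X=\rho\otimes\sigma^{\otimes(n-1)}$. Chebyshev's inequality gives $\operatorname{tr}X(I-Q)\to0$, and Cauchy–Schwarz gives $\|X-QXQ\|\le2\sqrt{\operatorname{tr}X(I-Q)}$. For the third, note that
$$\mathbb E\,W^*XW=\sum_{\theta,i}\operatorname{tr}(X\Pi_{\theta,i})\,\frac{\Pi_{\theta,i}}{\operatorname{tr}\Pi_{\theta,i}}.$$
The first marginal of $\Pi_{\theta,i}/\operatorname{tr}\Pi_{\theta,i}$ is the diagonal state $\theta(\cdot\mid A_i)$. It tends to $\sigma_i$ uniformly over the $\theta$ retained in $Q$. For the other $\theta$, the channel $G$ returns exactly $\sigma_i$.

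Now draw independent $W_1,\dots,W_B$, encode by $X\mapsto\frac1B\bigoplus_jE_{W_j}(X)$, and call an update with the projection $\bigoplus_j\hat P_1$. By property 1, the possible outputs $\tau^a$ do not depend on the draw. Let $\tau_j^a$ be their diagonal blocks, and call $j$ heavy if $\operatorname{tr}\tau_j^a>1/(\delta B)$. The decoder measures $j$, applies $\bar G$ if $j$ is heavy and $G_{W_j}$ otherwise, and discards $j$.

By property 2, the decoded truth is within $\epsilon_n+2\delta$ of $\rho$. By property 3, the decoded estimate has expectation within $\epsilon_n$ of $\sigma^\star$. The real and imaginary parts of each of its entries are sums of independent terms. Each term is either constant or bounded in absolute value by $\operatorname{tr}\tau^a_j\le1/(\delta B)$. By Hoeffding's inequality, each part deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^3B/2}$.

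For fixed $n$ there are $2^{o(B)}$ advice strings, so for large $B$ one draw works for all of them. Taking $n$ large and $\delta$ small proves the claim.

### A.2 Moving the estimate

Lemma 11 holds for any channel $L$ with positive definite Choi matrix. Take Hermitian $g_1,g_2$ dual to the two input states and set
$$L'(X)=L(X)+\sum_i\operatorname{tr}(g_iX)\,\bigl(\rho_i'-L(\rho_i)\bigr).$$
This map preserves the trace, and it is completely positive when the perturbation is small.

We take for $L_\epsilon$ the depolarizing channel. Its Choi matrix is positive definite, and $L_\epsilon(\sigma)$ still commutes with $P$. Properties (S1)–(S3) follow as before, with (2) in place of $J_A$.

Lemmas 12 and 13 hold whenever the initial and final estimates commute. Their proofs apply in a common eigenbasis, with indicators read as diagonal projections and $\mu(h)$ as $\operatorname{tr}\rho h$. Adjoining and discarding a label leaves the truth unchanged.

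It remains to join two estimates that do not commute. Let $p=(\rho,\sigma)$ and $q=(\rho',\sigma')$ satisfy $S(q)<S(p^\epsilon)=:S_0$, and put
$$\hat\rho=\rho^\epsilon\otimes\rho',\qquad\alpha=\sigma^\epsilon\otimes\rho',\qquad\alpha'=\rho^\epsilon\otimes\sigma'.$$
Let $d$ be the dimension of these states. As in (7), $(\hat\rho\otimes\omega_0,\alpha\otimes\omega_z)\in\mathcal S$ for some $z>0$.

Adjoin a uniform label with $B>2(\ln d)/z$ values, so that $\alpha$ becomes $\frac1B\bigoplus_{j=1}^B\alpha$. Change the blocks one at a time, first from $\alpha$ to $I/d$ and then from $I/d$ to $\alpha'$. Consecutive estimates commute. At most one block is in the intermediate state, and $S(\hat\rho,I/d)\le\ln d$. So the relative entropy outside the reservoir always stays at most
$$S_0+\frac{\ln d}{B}<S_0+\frac z2.$$

We can therefore choose positive reservoir levels that make the total relative entropy decrease strictly at each change, from $S_0+z$, while staying above $S_0+z/2$. Lemma 13 applies to all $2B$ changes. A partial trace then gives $q\in\mathcal S$, and the final correction of Section 4 forces $q$ exactly. ∎
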